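# Lot sizing with a fixed inventory gain

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies single item constant capacity lot sizing in which the stock is multiplied by one fixed gain $\mu$ in every period, and at most $m$ batches are produced per period. Neither $\mu$ nor $m$ is part of the input. For rational $\mu$, with $\max\{\mu,1/\mu\}=P/Q$ in lowest terms, the problem is shown to be polynomially solvable if $Q=1$, and NP-hard if $Q>1$ and $m\ge P-1$. With a single setup per period it is NP-hard for a half-life of $r$ periods, for every fixed integer $r\ge2$, the data then lying in $\mathbb Q(2^{1/r})$. These NP-hard problems have no extended formulations of polynomial size. Finally, the single setup problem with time dependent upper bounds on the stock is classified for every rational gain. It is polynomially solvable if $\mu=1$, $\mu\le1/2$ or $\mu\ge2$. Otherwise it is not, unless the non-uniform exponential time hypothesis fails.

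**Key words:** Lot sizing, inventory gains, deteriorating inventory, computational complexity, extended formulations, non-integer bases.

## 1 Introduction

The constant capacity lot sizing problem asks for the cheapest way to meet a sequence of demands for one item when every setup allows the same quantity to be produced. It is solvable in polynomial time (Florian and Klein, 1971), as is its version with several batches per period (Pochet and Wolsey, 1993). Waterer (2006) added inventory gains, under which a unit of stock left at the end of period $t$ becomes $\mu_t$ units, and showed that the resulting problem LS-CC-G is NP-hard. His reduction chooses a separate gain for each period so as to imitate an arbitrary sequence of capacities.

The applications that motivate the model, such as the decay of nuclear fuel, offer no such freedom. The gain is a physical constant, and only the planning data change between instances. This paper asks which fixed gains $\mu$ preserve tractability. Let $m$ be the number of batches allowed per period and let $\beta=\max\{\mu,1/\mu\}$. Suppose that $\beta$ has a rational power, the least being $\beta^r=P/Q$ in lowest terms. Three results are obtained.

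1. If $\beta$ is an integer or $\beta\ge m+1$, the problem is polynomially solvable, even with upper bounds on the stock (Theorem 1).
2. If $\beta$ is not an integer and $m\ge P-1$, the problem is NP-hard without such bounds (Theorem 2). Thus, for two batches, losing half of the stock each period is easy while losing a third is hard. For one batch, a half-life of one period is easy while a half-life of two periods is hard.
3. If $\beta$ is rational, $1<\beta<2$ and $m=1$, the problem with stock bounds has no polynomial algorithm under the non-uniform exponential time hypothesis (Theorem 3).

Waterer's transformation turns a fixed gain into capacities in geometric progression. Mehiri, Absi and Suzanne (2026) give polynomial algorithms for many structured capacity profiles, but observe that powers of two already generate exponentially many production levels. The related mixing set is tractable for divisible capacities (Conforti, Di Summa and Wolsey, 2008) and NP-hard for arbitrary ones (Eisenbrand and Rothvoß, 2009). Megiddo (2024) shows that the knapsack problem remains NP-complete for a fixed, specially built, sequence of weight vectors. In each of these hardness results the coefficients are designed by the reduction. Here they are the powers of a given number.

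The proof of Theorem 2 therefore encodes its instance differently. The totals that a long run of periods can produce behave like a very fine lattice, and the weights of a subset sum instance are stored as residues modulo this lattice. The main difficulty is to find many places in the horizon at which these residues can be prescribed.

Section 2 gives the formulation, and Section 3 relates it to a problem about digits in base $\beta$. The three theorems are derived in Section 4. Section 5 records what remains open.

## 2 Formulation

Let $N=\{1,\dots,n\}$ be the set of periods, with demands $d_t\ge0$ and production, setup and holding costs $p_t$, $f_t$ and $h_t$. The batch size is scaled to one. The variables $x_t$, $y_t$ and $s_t$ are the production, the number of batches and the closing stock in period $t$. The problem LS$(\mu,m)$ is the following.

$$
\begin{array}{llll}
(1)&\text{minimize}&\sum_{t\in N}(p_tx_t+f_ty_t+h_ts_t)\\
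(2)&\text{subject to}&\mu s_{t-1}+x_t=d_t+s_t,&t\in N\\
(3)&&0\le x_t\le y_t\le m,\quad s_t\ge0,&t\in N\\
(4)&&s_0=s_n=0,\\
(5)&&y_t\text{ integer},&t\in N
\end{array}
$$

The case $m=1$ is LS-CC-G with all gains equal to $\mu$. Adding bounds $s_t\le\bar s_t$, given in the input, yields the problem LSB$(\mu,m)$. All constants below, including those in $O(\cdot)$, depend only on $\mu$ and $m$.

Let $r\ge1$ be least such that $b=\beta^r$ is rational, and write $b=P/Q$ in lowest terms. Then $X^r-b$ is irreducible, since a monic factor of degree $j$ has constant term $\pm\beta^j$. Each $\xi\in\mathbb Q(\beta)$ is uniquely $\sum_{j=0}^{r-1}\xi_j\beta^j$ with rational *coordinates* $\xi_j$. Data are given by their coordinates in binary, and can be compared in polynomial time. For rational $\mu$ this is the usual encoding.

For $\beta>1$, let $\kappa=P^{r-1}Q=P^r/b$. For an integer $L\ge0$ and $H\ge1$, let $B_L(H)$ be the set of numbers whose coordinates lie in $Q^{-L}\mathbb Z\cap[-Hb^L,Hb^L]$. As $1/(b-1)\le Q$, every sum $\sum_{t=0}^{rL-1}z_t\beta^t$ with integers $|z_t|\le m$ lies in $B_L(mQ)$. The following is Liouville's classical estimate.

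**Lemma 1.** *Every nonzero $\xi\in B_L(H)$ satisfies $|\xi|\ge c_0\kappa^{-L}H^{1-r}$, where $c_0=Q^{-1}(rP)^{1-r}$.*

*Proof.* The number $Q^{L+1}\xi$ is a nonzero algebraic integer. Its $r$ conjugates have modulus at most $rHP^{L+1}$, and their product has modulus at least one. □

## 3 A transformation from digit problems

Label the periods by consecutive integer *positions* $t_0,\dots,t_1$, which increase with time if $\mu\le1$ and decrease with time if $\mu>1$. For a vector $\mathbf z$ indexed by positions, let

$$S_t(\mathbf z)=\sum_{j\le t}\beta^jz_j,\qquad U_t(\mathbf z)=\sum_{j\ge t}\beta^jz_j.$$

The *value* of $\mathbf z$ is $S_{t_1}(\mathbf z)$. Put $(\hat x_t,\hat d_t)=(x_t,d_t)$ if $\mu\le1$, and $(\hat x_t,\hat d_t)=(m-x_t,m-d_t)$ otherwise.

Scale (2) as in Waterer (2006) and use (4). In both cases the stock passed between positions $t$ and $t+1$ is a positive multiple of $S_t(\hat{\mathbf x})-S_t(\hat{\mathbf d})$. The stock constraints therefore read

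$$(6)\qquad S_t(\hat{\mathbf x})\ge S_t(\hat{\mathbf d})\ \text{ for all }t,\text{ with equality at }t_1,$$

and stock bounds become upper bounds on $S_t(\hat{\mathbf x})$.

An instance of the *digit problem* specifies a total $D$, bounds on some of the $S_t$, a set of *idle* positions above $t_0$, and a linear inequality $g(\mathbf z)\le g^*$ in the other positions above $t_0$. It asks for a vector $\mathbf z$ of value $D$ that satisfies the bounds and the inequality and is zero at idle positions. The entry $z_{t_0}\in[0,m]$ is real, and all other entries lie in $\{0,\dots,m\}$.

**Proposition 1.** *Let $\beta>1$. The digit problem reduces in polynomial time to LSB$(\mu,m)$, and to LS$(\mu,m)$ if it has only lower bounds. The resulting costs are nonnegative, the holding costs are zero, and for $\mu<1$ the Wagner-Whitin condition $p_t+h_t\ge\mu p_{t+1}$ holds.*

*Proof.* Let $D_t$ be the lower bounds, taken to be zero where absent, with $D_{t_0-1}=0$ and $D_{t_1}=D$. In an upward pass raise $D_t$ to at least $D_{t-1}$. In a downward pass raise $D_{t-1}$ to at least $D_t-m\beta^t$. These bounds are implied. The instance is infeasible if an end value changes or an upper bound is exceeded. Otherwise $\hat d_t=\beta^{-t}(D_t-D_{t-1})\in[0,m]$ defines nonnegative demands.

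Put $z_t=y_t$ if $\mu<1$ and $z_t=m-y_t$ otherwise, for $t>t_0$. Then $|z_t-\hat x_t|=y_t-x_t$. Take the objective $g(\mathbf z)+\Lambda\Pi$, where

$$\Pi=\sum_{t>t_0}\beta^t(y_t-x_t)+\sum_{t\text{ idle}}\beta^tz_t\ge0.$$

A solution of the digit problem gives a schedule with $\Pi=0$ and cost at most $g^*$.

For the converse, eliminate $z_{t_0}$, so that the constraints become bounds on the sums $U_t(\mathbf z)$ with $t>t_0$. After clearing denominators, Lemma 1 gives $\eta\in(0,\beta^{t_0}]$, of polynomial encoding length, such that an integer vector that violates a bound does so by at least $\eta$. Choose $\Lambda>(|g^*|+m\sum|g_t|)/\eta$. A schedule of cost at most $g^*$ then has $\Pi<\eta$. Its idle digits vanish and $|U_t(\mathbf z)-U_t(\hat{\mathbf x})|<\eta$, so $\mathbf z$ solves the digit problem.

This choice of $\Lambda$ makes the coefficients of $\mathbf y$ nonnegative. Adding the constant $\Lambda S_{t_1}(\mathbf x)$ leaves a production cost only at position $t_0$, which is the first period when $\mu<1$. □

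## 4 Implications for a fixed gain

### 4.1 Polynomially solvable gains

Suppose that $\beta$ is an integer or $\beta\ge m+1$. Then distinct finite sums $\sum_{j\ge0}z_j\beta^j$ with $z_j\in\{0,\dots,m\}$ differ by at least one. In the second case this follows from $\beta^k-m\sum_{j<k}\beta^j\ge1$.

Use positions $1,\dots,n$, eliminate $\mathbf s$ from the objective, and let $R_t=\beta^{-t}S_t(\mathbf x)$. Then $R_{t-1}=\beta(R_t-x_t)$. The constraints confine $R_t$ to an interval $J_t\subseteq[0,mn]$, where $J_0$ and $J_n$ are points.

The regeneration argument of Florian and Klein (1971) applies. Fix an optimal $\mathbf y$ and take an optimal extreme point $\mathbf x$. If $x_t$ and $x_{t'}$ are not integers and $t<t'$, then some $R_j$ with $t\le j<t'$ is an endpoint of $J_j$. Otherwise production could be shifted in either direction between $t$ and $t'$.

A shortest path computation thus reduces the problem to polynomially many subproblems of the following kind. The values $R_i$ and $R_l$ are given, one position $k\in(i,l]$ has a given $y_k$ and $x_k\in[0,y_k]$, and every other $x_t$ in $(i,l]$ is an integer. Eliminating $x_k$ from the objective, by means of the equation linking $R_i$ and $R_l$, makes the cost separable in the integer variables.

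Choose these variables in the order $t=l,l-1,\dots,i+1$. Take as the state the interval $I_t$ of values of $R_t$ consistent with the choices so far. Then $I_l=\{R_l\}$ and

$$I_{t-1}=\beta(I_t-x_t)\cap J_{t-1},$$

with $[0,y_k]$ in place of $x_t$ when $t=k$. The choices are feasible exactly when $R_i\in I_i$.

Every endpoint of a nonempty $I_t$ has the form $\beta^{j-t}a-\xi$, where $j\ge t$, $a$ is an endpoint of $J_j$, and $\xi$ is a sum of the kind above. For fixed $j$ and $a$, at most $mn+1$ such numbers lie in $[0,mn]$. There are therefore $O(n^4)$ states per stage, and dynamic programming solves the subproblem.

**Theorem 1.** *If $\beta$ is an integer or $\beta\ge m+1$, then LS$(\mu,m)$ and LSB$(\mu,m)$ are solvable in polynomial time.* □

### 4.2 Prescribing residues

In this subsection and the next, $\beta$ is not an integer. Hence $\kappa\ge2$ and $\lambda=\log\kappa/\log b>0$. The first lemma uses the rational base division algorithm of Akiyama, Frougny and Sakarovitch (2008).

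**Lemma 2.** *Suppose that the coordinates of $\xi$ are less than $b^{L'}$. Suppose also that they are nonnegative integers, or that they lie in $Q^{-L}\mathbb Z$ and are at least $PQb^L$. Then $\xi=\sum_{t=0}^{rL'-1}z_t\beta^t$ with $z_t\in\{0,\dots,P-1\}$.*

*Proof.* It suffices to expand each coordinate in base $b$. For $a/Q^L$ with $L\ge1$, choose the digit $z$ with $a\equiv zQ^L\pmod P$. Then $(a/Q^L-z)/b\in Q^{-(L-1)}\mathbb Z$. After $L$ steps an integer remains, and it is at least $PQ-(P-1)/(b-1)\ge0$. A positive integer $a$ equals $z+bQ\lfloor a/P\rfloor$ with $z=a\bmod P$, and $Q\lfloor a/P\rfloor<a$. So the process terminates. □

**Lemma 3.** *Let $c_1=r^2P^2$, $\gamma\in B_L(1)$, $T\ge0$ and $T|\gamma|\le2$. There is a number $\theta$ with nonnegative integer coordinates such that $T-rP\le\theta\le T$ and $\theta\gamma\in B_L(c_1)$.*

*Proof.* Take $\theta=\sum_{j=0}^{r-1}Q\lfloor T/(rQ\beta^j)\rfloor\beta^j$. Each term lies in $[T/r-P,T/r]$. The other conjugates of $\theta$ replace $\beta$ by $\zeta\beta$, where $\zeta^r=1$ and $\zeta\ne1$. They have modulus at most $rP$ because $\sum_j\zeta^j=0$.

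The conjugates of $\gamma$ have modulus at most $rPb^L$, and $|\theta\gamma|\le2$. So every conjugate of $\theta\gamma$ has modulus at most $c_1b^L$. Averaging over the roots of unity gives the same bound on its coordinates. These lie in $Q^{-L}\mathbb Z$ because the coordinates of $\theta$ are multiples of $Q$. □

Let $H=2^h$ exceed a sufficiently large constant. A *cell* is a pair $Z=(u,L)$ of nonnegative integers, and $L$ is its *row*. Put $v=u+L$ and $\sigma=u-\lambda L$, so that $b^\sigma=b^u\kappa^{-L}$. A number $\rho\in\mathbb Q(\beta)$ is a *witness* for the cell if

$$|1-\rho|\le b^\sigma H^{-r-2}\quad\text{and}\quad\nu\rho b^{-u}\in B_L(1)\text{ for some integer }1\le\nu\le H.$$

The second condition says that the coordinates of $\nu\rho$ lie in $P^uQ^{-v}\mathbb Z\cap[-b^v,b^v]$. A cell with no witness is *good*.

The gaps in $B_L(1)$ have order $\kappa^{-L}$. At a good cell, a short block of digits subdivides them by a factor of order $H$.

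**Lemma 4.** *Let $(u,L)$ be good, with $b^u\ge H^{r+4}$ and $\kappa^L\ge H$. For each $\xi\in[-1,1]$ there are $\gamma\in B_L(2c_1)$ and $\alpha$, with nonnegative integer coordinates whose sum lies in $[1,H^{r+4}]$, such that*

$$|\xi-\alpha b^{-u}-\gamma|\le2c_1\kappa^{-L}/H.$$

*Proof.* The $(P^L+1)^r$ elements of $B_L(1)$ with nonnegative coordinates lie in $[0,rPb^L]$. Two of them have a difference $\gamma_0\in B_L(1)$ with $0<\gamma_0\le rP\kappa^{-L}$. Applying Lemma 3 to $\gamma_0$ shows that every point of $[-2,2]$ is within $c_1\kappa^{-L}$ of $B_L(c_1)$.

Now add $\nu b^{-u}$, for $\nu=0,\dots,H$, to the same elements. Two of the sums are within $2rP\kappa^{-L}/H$ of each other, and by Lemma 1 they have different $\nu$. This gives $\varphi=\nu b^{-u}-\gamma_1$, with $1\le\nu\le H$ and $\gamma_1\in B_L(1)$, such that

$$\kappa^{-L}H^{-r-2}<|\varphi|\le2rP\kappa^{-L}/H.$$

The lower bound holds because $\gamma_1b^u/\nu$ is not a witness.

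Choose $\gamma_2\in B_L(c_1)$ within $c_1\kappa^{-L}$ of $\xi-2c_1\kappa^{-L}\operatorname{sgn}\varphi$, and put $T=(\xi-\gamma_2)/\varphi$. Then $rP<T\le3c_1H^{r+2}$ and $T|\gamma_1|\le T\nu b^{-u}+T|\varphi|\le2$. Apply Lemma 3 to $\gamma_1$ and $T$, and set $\alpha=\theta\nu$ and $\gamma=\gamma_2-\theta\gamma_1$. The error is $(T-\theta)\varphi$, as required. □

Witnesses have two elementary properties.

*Uniqueness. Equal or adjacent cells in a row cannot have different witnesses.* Let $\rho$ witness $(u,L)$ and let $\rho'$ witness $(u,L)$ or $(u+1,L)$, with multipliers $\nu$ and $\nu'$. Then $\nu\nu'(\rho-\rho')b^{-u}$ lies in $B_{L+1}(2H)$ and has modulus at most $(1+b)\kappa^{-L}H^{-r}$. It is zero by Lemma 1. In particular, an interval of a row that contains no good cell has a common witness.

*Closure. If $\rho$ witnesses $Z_1,Z_2,Z_3$, then it witnesses every cell with $u\le u_1-h$, $v\ge v_2$ and $\sigma\ge\sigma_3$.* Let $\nu_1,\nu_2$ be the multipliers for $Z_1,Z_2$, and let $a$ be a coordinate of $\nu_2\rho$. Then $|a|\le b^v$ and $Q^va$ is an integer. Since $P$ and $Q$ are coprime, $P^{u_1}$ divides $\nu_1Q^va$. No prime divides $\nu_1$ more than $h$ times, so $P^{u_1-h}$ divides $Q^va$. The bound on $|1-\rho|$ comes from $Z_3$.

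The cells with a given witness thus form approximately a triangle, and different triangles do not meet. The next lemma is a discrete relative of the fact that a packing by similarly oriented triangles leaves a residual set of dimension greater than one (Eggleston, 1953).

**Lemma 5.** *Let $\delta\ge h$ be an integer with $b^\delta\ge H^{r+4}$. For every $K$, some row $L\le\delta(K+2)^{O(1)}$ contains $K$ good cells that are at least $\delta$ apart and satisfy $\delta\le u\le\lambda L-\delta$.*

*Proof.* Put $k_1=\lceil4/\lambda\rceil+3$ and $k_2=\lceil(\lambda+1)k_1\rceil+2$. Let $\Delta\ge h$ be an integer. Suppose that row $L$ has a set $E$ of good cells, at least $3k_2\Delta$ apart, all with $u\ge k_2\Delta$. It is claimed that row $L$ or row $L'=L+k_1\Delta$ has at least $3|E|/2$ good cells that are at least $\Delta$ apart, each with $u$ within $k_2\Delta$ of that of a member of $E$.

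Call a member of $E$ *isolated* if row $L$ has no good cell at a distance in $[\Delta,k_2\Delta]$ from it. If at most half are isolated, row $L$ will do.

Otherwise consider row $L'$. Each $(u,L)\in E$ yields a good cell there in $[u-k_1\Delta,u+\Delta]$. If not, closure with $Z_1=(u+\Delta,L')$ and $Z_2=Z_3=(u-k_1\Delta,L')$ would give $(u,L)$ a witness.

An isolated $(u,L)$ yields a second good cell, in $[u+2\Delta,u+(k_2-1)\Delta]$. Suppose that it does not. Let $\rho^-$ and $\rho^+$ be the witnesses on $[u-k_2\Delta,u-\Delta]$ and $[u+\Delta,u+k_2\Delta]$ in row $L$. Since $k_2-2\ge\lambda k_1$, closure shows that $\rho^+$ witnesses $(u+(k_2-1)\Delta,L')$. By uniqueness it witnesses $(u+2\Delta,L')$. The cell $(u-2\Delta,L+3\Delta)$ is then witnessed

- by $\rho^+$, using $Z_1=Z_2=(u+\Delta,L)$, $Z_3=(u+2\Delta,L')$ and $\lambda(k_1-3)\ge4$; and
- by $\rho^-$, using $Z_1=Z_2=(u-\Delta,L)$, $Z_3=(u-k_2\Delta,L)$ and $k_2\ge2+3\lambda$.

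Hence $\rho^+=\rho^-$. Closure with $Z_1=(u+\Delta,L)$ and $Z_2=Z_3=(u-\Delta,L)$ now gives $(u,L)$ a witness. This contradiction proves the claim.

Let $j=\lceil\log_{3/2}(K+2)\rceil$ and $\Delta_0=\delta(3k_2)^j$. Zero witnesses exactly the cells with $b^\sigma\ge H^{r+2}$. By uniqueness, the last cell of row $\lceil2\Delta_0/\lambda\rceil$ that zero does not witness is good. It has $u\ge2\Delta_0$.

Starting from this cell, apply the claim with $\Delta=\Delta_0/(3k_2)^i$ for $i=1,\dots,j$. Both $u$ and $L$ move by at most $\Delta_0$ in total, and at least $K+2$ good cells result. Every good cell has $\sigma<\delta$, so discarding the last two leaves cells with $\sigma\le-\delta$. □

### 4.3 Lot sizing with batches or a half-life

Let $m\ge P-1$. Consider the NP-complete problem of deciding whether $\sum_{i=1}^Kw_i\omega_i=w_0$ has a 0–1 solution, where the $w_i$ are positive integers and $w_0\le W=\sum_{i=1}^Kw_i$.

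*Parameters.* Put $c_2=c_0(mQ+1)^{1-r}$, and let $j_0$ be least with $b^{j_0}>PQ+4Kc_1$. Let $H=G^2$, where $G$ is the least power of two that exceeds $(W+1)\kappa^{j_0}/c_2$, $32c_1\beta K$, and the constant required in Section 4.2. Let $\ell$ be least with $b^\ell>bH^{r+4}$, and let $\delta\ge h$ be the least integer with

$$(7)\qquad\frac{m\beta}{\beta-1}\,b^{\ell-\delta}<c_2\kappa^{-\ell}.$$

Then $\ell<\delta=O(\log 2W)$. Take cells $(u_i,L)$, $i=1,\dots,K$, from Lemma 5. Let $t_0$ be the largest integer for which $\tau=2m\beta^{t_0}\le\kappa^{-L}/G$, and put $e_i=r(\ell-u_i)<0$.

Apply Lemma 4 to $\xi=\beta^{e_i}-w_i\tau$. It gives $A_i=\alpha_ib^{-u_i}\in(0,\beta^{e_i})$ and $\gamma_i\in B_L(2c_1)$ such that

$$(8)\qquad\beta^{e_i}-A_i=\gamma_i+w_i\tau+\varepsilon_i,\qquad|\varepsilon_i|\le\frac{\tau}{4K}.$$

Such numbers can be found in polynomial time. For given $u$, $L$ and $i$, the search is an integer program in the $2r$ coordinates of $\alpha_i$ and $Q^L\gamma_i$. At a good cell Lemma 4 actually achieves $|\varepsilon_i|\le\tau/(16K)$. This slack allows irrational coefficients to be replaced by rational approximations of polynomial length. The program is then solved by the fixed dimension algorithm of Lenstra (1983). Try all cells in the range of Lemma 5, and select $K$ cells in one row, at least $\delta$ apart, for which all the searches succeed. Goodness is not used again.

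*The instance.* Let $L'=L+j_0$, and let $Y_0$ have all coordinates equal to $(PQ+2Kc_1)b^L$. The positions run from $t_0$ to $rL'-1$. All are idle except for $t_0$ and the following.

- For each $i$, the *block* $[-ru_i,e_i)$, whose digits have value $X_i$.
- For each $i$, the position $e_i$, whose digit is called $\omega_i$.
- The positions $[0,rL')$, whose digits have value $Y$.

The requirements are

$$S_{e_i}(\mathbf z)\ge A_i\ \ (i=1,\dots,K),\qquad D=\sum_iA_i+Y_0+w_0\tau+\frac\tau4,$$

$$(9)\qquad\sum_i(X_i+A_i\omega_i)\le\sum_iA_i.$$

*Correctness.* Consider a solution. Since $\beta^{t_0}<\kappa^{-L}\le b^{-u_i-\delta}$, all non-idle positions below block $i$ are at most $r(\ell-u_i-\delta)$. By (7), they contribute less than $c_2\kappa^{-\ell}b^{-u_i}$. By Lemma 1, a nonzero difference $X_i-A_i\in b^{-u_i}B_\ell(mQ+1)$ has at least this modulus.

So $\omega_i=0$ implies $X_i\ge A_i$, and the rounding inequality $X_i+A_i\omega_i\ge A_i$ always holds. By (9) it is tight. Hence $(X_i,\omega_i)$ is $(A_i,0)$ or $(0,1)$. Using (8), the equation for the total becomes

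$$(10)\qquad Y-\Big(Y_0-\sum_i\omega_i\gamma_i\Big)=\Big(w_0-\sum_iw_i\omega_i\Big)\tau+\Big(\frac\tau4-\beta^{t_0}z_{t_0}\Big)-\sum_i\omega_i\varepsilon_i.$$

The left side lies in $B_{L'}(mQ+1)$. Each of the last two terms on the right has modulus at most $\tau/4$. The right side therefore has modulus at most $(W+1)\tau<c_2\kappa^{-L'}$. By Lemma 1 both sides vanish. Thus $|w_0-\sum w_i\omega_i|\le1/2$, and $\boldsymbol\omega$ solves the subset sum equation.

Conversely, let $\boldsymbol\omega$ solve that equation. The coordinates of $Y=Y_0-\sum\omega_i\gamma_i$ lie in $Q^{-L}\mathbb Z\cap[PQb^L,b^{L'})$. As $m\ge P-1$, Lemma 2 supplies digits for $Y$ and for $X_i=(1-\omega_i)A_i$. Setting $\beta^{t_0}z_{t_0}=\tau/4-\sum\omega_i\varepsilon_i\in[0,\tau/2]$ satisfies (10), and the other requirements hold. Proposition 1 completes the reduction.

**Theorem 2.** *If $\beta$ is not an integer and $m\ge P-1$, then LS$(\mu,m)$ is NP-hard. This holds with nonnegative costs and no holding costs, and with Wagner-Whitin costs when $\mu<1$.* □

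Theorems 1 and 2 together give the following.

**Corollary 1.** *(a) Let $\mu$ be rational. Unless $\mathrm P=\mathrm{NP}$, LS$(\mu,m)$ is polynomially solvable for every $m$ if and only if $\mu$ or $1/\mu$ is an integer.*

*(b) LS$(2^{-1/r},1)$ is polynomially solvable for $r=1$ and NP-hard for every integer $r\ge2$.* □

A period with $m$ batches can be split into $m$ single setup periods joined by gains of one. Hence LS-CC-G with rational data is also NP-hard for the fixed sequence of gains $1,\frac23,1,\frac23,\dots$.

The reduction has an unconditional polyhedral consequence. Take a graph without isolated vertices, with a 0–1 variable for each vertex and edge. Combine the equations $\omega_a+\omega_{a'}+\omega_{aa'}=1$, one for each edge $aa'$, into a single equation using distinct powers of four. The optimal face of the resulting lot sizing polytope projects onto the stable set polytope of the graph. For suitable graphs on $V$ vertices, every extended formulation of that polytope has $2^{\Omega(\sqrt V)}$ inequalities (Fiorini et al., 2015).

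**Corollary 2.** *Under the assumptions of Theorem 2 there is $c>0$ such that, for infinitely many $n$ and suitable demands, every linear extended formulation of the convex hull of (2)–(5) has at least $2^{n^c}$ inequalities.* □

### 4.4 Lot sizing with stock bounds

Now let $m=1$ and let $\beta=P/Q\in(1,2)$. Lemma 2 is no longer available, and a different construction is needed. A nonzero polynomial with coefficients $0,\pm1$ cannot vanish at $\beta$. So different 0–1 vectors on the positions $[t,t+k)$ differ in value by at least $\beta^tQ^{-k}$. The *spread* of a quantity over a family is its maximum minus its minimum.

Consider a family of vectors, supported on positions at least $T$, with values in $(\Theta-\beta^T,\Theta]$. To *complete* it down to $T'$, choose digits at $t=T-1,\dots,T'$ in turn, taking $z_t=1$ whenever the value stays at most $\Theta$. The *state* $\chi_t=\beta^{-t}(\Theta-U_t)$ lies in $[0,1)$, and

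$$z_t=\lfloor\beta\chi_{t+1}\rfloor,\qquad\chi_t=\beta\chi_{t+1}-z_t.$$

Then group the vectors by the number of these $t$ with $\Theta-U_t<\beta^{T'}/2$, and keep the largest group. At least a fraction $1/(T-T'+1)$ is kept. Since $\Theta-U_t$ is monotone in $t$,

$$(11)\qquad\text{the spread of }U_t\text{ is at most }\beta^t-\beta^{T'}/2\quad\text{for }T'\le t<T.$$

The next lemma is an entropy argument in the spirit of Sauer (1972).

**Lemma 6.** *There is a constant $c>0$ with the following property. Let $F$ be a set of at least $2^{\epsilon k}$ state sequences with pairwise different digits over $k$ steps. Then there are $\lfloor c\epsilon^4k\rfloor$ members of $F$, each with its own step, at which its digit differs from those of all the other chosen members. Before that step, its state is at distance less than $1/\beta$ from each of theirs.*

*Proof.* Choose an integer $l=O(\epsilon^{-2})$ with $1+\log_2(l+1)\le\epsilon l/8$ and $\beta^{-l}\le\beta^{-1}-\beta^{-2l}$. It may be assumed that $l\le k$. Divide the steps into at most $2k/l$ segments of length at most $l$. Two sequences *cross* in a segment if their digits differ at some step before which their states are within $\beta^{-1}-\beta^{-2l}$.

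Suppose that two sequences do not cross. If their strict order is ever lost, they are then within $\beta^{1-2l}$ of each other, and their digits agree for the rest of the segment. So whenever their digits differ, the digit one belongs to the sequence that started higher. The digit strings of pairwise non-crossing sequences therefore form a chain in the 0–1 cube, and number at most $l+1$.

Choose a reference sequence uniformly from $F$. Let $\Gamma_j$ be its digits in segment $j$. Let $\Omega_j$ consist of $\Gamma_j$ and the initial state of the segment, rounded down to a multiple of $\beta^{-4l}$. The binary entropy $\mathsf H(\Omega_j)$ is at most $6l$. By subadditivity, every set $E$ of segments satisfies

$$\sum_j\mathsf H(\Gamma_j\mid\Omega_{E\setminus j})\ge\epsilon k-6l|E|.$$

Call $j$ *rich* if some member of $F$ has the same $\Omega_{E\setminus j}$ as the reference and crosses it in segment $j$. Given $\Omega_{E\setminus j}$, the references for which $j$ is not rich are pairwise non-crossing. Hence

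$$\mathsf H(\Gamma_j\mid\Omega_{E\setminus j})\le1+\log_2(l+1)+l\Pr(j\text{ is rich}).$$

Put each segment in $E$ independently with probability $\epsilon/48$. The two inequalities give $\sum_j\Pr(j\text{ is rich})\ge\epsilon k/(2l)$. Richness of $j$ is independent of whether $j\in E$. So for some outcome, $E$ has at least $\epsilon^2k/(96l)$ rich segments.

Choose a crossing sequence for each of them. In any one of these segments, the other chosen sequences have the digits of the reference, and states within $\beta^{-3l}$ of it. The crossing step has the required properties. □

**Lemma 7.** *There are constants $c>0$ and $C\in\mathbb N$ such that, for all large integers $a$ and $A\ge Ca$, there are $\lfloor c(a/A)^4A\rfloor$ vectors with entries in $\{0,1\}$, called classes, with the following properties. They are supported on a write interval inside $[2A,CA)$, whose top part is called the seed, and on the erase interval $[2a,Ca)$.*

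1. *The values of their write parts differ pairwise by between $\beta^{2a}$ and $\beta^{Ca}$. Their total values have spread at most one.*
2. *The spread of $U_t$ is at most $\beta^t-\beta^{2A}/2$ at write positions below the seed, and at most $\beta^t-\beta^{2a}/2$ at erase positions.*
3. *Each class has its own write position $t$ below the seed, called its pin, where its digit differs from that of every other class. Its differences from any other class in $U_{t+1}$ and in $U_t$ have opposite signs.*
4. *Different 0–1 vectors on the write positions at or above a pin differ in value by at least $\beta^{2A}$.*

*Proof.* Let $\ell=C_1A$, $C_2=\lceil\log_\beta Q\rceil$, $k=C_2\ell$ and $T=k+C_2(k+\ell)$. At least $2^\ell/(Q\beta^\ell+1)$ of the 0–1 vectors on the seed $[T,T+\ell)$ have values in one half-open interval of length $\beta^T$. Complete them down to position zero.

Let $F(j)$ be the largest number of resulting values in a half-open interval of length $\beta^{-j}$. Since $\beta<2$, a large integer constant $C_1$ ensures that $F(2A)\ge2^A$. The values are at least $Q^{-T-\ell}$ apart, so $F(j)=1$ for $j\ge C_3A$. None of $C_1,C_2,C_3$ depends on $C$.

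Put $w=(C-2)a\le A$. Some $j\in[2A,(2+C_3)A]$ has $F(j)/F(j+w)\ge2^{w/(2C_3)}$. Thus that many values lie in a half-open interval of length $\beta^{-j}$ and are at least $\beta^{-j-w}$ apart. Keep these vectors and shift all positions up by $j+Ca$. For large $C$ their support lies in $[2A,CA)$.

Complete them from $Ca$ down to $2a$, and keep the largest subfamily whose totals lie in a unit interval. For large $C$ and $a$, at least

$$\frac{2^{w/(2C_3)}}{(w+1)(\beta^{2a}+1)}\ge2^a$$

vectors remain. Property 1 holds by construction, and property 2 by (11).

Before the shift, distinct seeds differ by at least $\beta^TQ^{-\ell}\ge\beta^{T-k}$, whereas the spread of $U_{T-k}$ is smaller. The first $k$ digits of the completions are therefore pairwise different. Lemma 6 with $\epsilon=a/k$ gives the classes and their pins. Indeed, two states with different digits and at distance less than $1/\beta$ reverse their order. Property 4 follows from $\beta^{T-k}Q^{-k-\ell}\ge1$ and the shift. □

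*The instance.* Consider 3-colouring a graph with $V$ vertices, where $V$ is large. Split the vertices into $q=\lceil V^{1/3}\rceil$ groups, each with at most $M=3^{\lceil V/q\rceil}$ colourings. Introduce $K=O(q^2)$ *registers*, each with a list of classes.

- Group $i$ has a *master*, whose classes are the colourings of the group.
- Each ordered pair $(i,j)$ of distinct groups has a *copy*, with the same classes as master $i$. It *reads* master $i$.
- Each unordered pair has a *checker*, whose classes are the proper colourings of the union of the two groups. It reads the copies $(i,j)$ and $(j,i)$.

It may be assumed that no list is empty. An *assignment* selects a class for each register. It is *consistent* if every register agrees with those it reads. A consistent assignment exists exactly when the graph is 3-colourable.

Each register has a write event and a later erase event, ordered as follows. First write all masters. Next, for each $i$, write the copies $(i,j)$ and erase master $i$. Finally, for each pair, write the checker, erase its two copies, and erase the checker. At every write event, the registers being read are the next ones to be erased.

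Give the $e$-th event from the end the *base* $a_0C^e$. Realize each register by Lemma 7, with $A$ and $a$ the bases of its two events, and discard surplus classes and their pins. A choice $a_0=2^{O(K)}M^2$ supplies $M^2$ classes per register and ensures that $\beta^{a_0}>4K$.

The vector of an assignment is the sum of its classes. At the positions of an event with base $A$, property 1 shows that the other registers contribute to $U_t$ with total spread at most

$$(12)\qquad K\beta^A<\beta^{2A}/4.$$

In the digit problem, let $t_0=a_0$ and let $D$ be the largest value of an assignment. All other positions outside the write and erase intervals are idle. As $U_t=D-S_{t-1}$, the following bounds may be imposed.

(a) At each write or erase position $t$ outside the seeds, $U_t$ lies between its extreme values over all assignments. By property 2 and (12), this interval is shorter than $\beta^t$. So the higher digits leave at most one choice for $z_t$.

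(b) Consider a class with pin $t$. Fix an assignment that selects this class and agrees with it on the registers read, and let $\Delta$ be its $U_{t+1}$. Let $\tau=K\beta^{a'}$, where $a'$ is the least erase base of a register read, or the write base if none is read. If the class has digit one at $t$, require $U_{t+1}\ge\Delta-\tau$ and $U_t\le\Delta+\beta^t+\tau$. Otherwise require $U_{t+1}\le\Delta+\tau$ and $U_t\ge\Delta-\tau$.

A pin is *hit* if $z_t$ equals the digit of its class. In that case (b) says exactly that $|U_{t+1}-\Delta|\le\tau$. Give the pins of a register the weight $(M^2+1)^j$, where $j$ is the number of registers written after it. The linear inequality requires the pins hit to have total weight at least $\sum_{j=0}^{K-1}(M^2+1)^j$.

*Correctness.* A consistent assignment satisfies (a) and hits one pin per register. It satisfies (b) at those pins, since the registers not read have total spread at most $\tau$. It satisfies (b) at the other pins by properties 3 and 4 and (12). Its value is within $K$ of $D$, and $z_{t_0}$ makes up the difference.

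Conversely, take a solution and follow the events in order. Suppose that the digits so far are those of a consistent partial assignment. At an erase event, (a) preserves this.

At a write event with base $A$, some pin must be hit, because all pins of later registers together weigh less than one pin of this register. By (b) and (12), the write digits above that pin have a value within $2K\beta^A<\beta^{2A}$ of that of its class. By property 4 they are the digits of the class, and (a) forces the remaining ones.

Suppose that this class disagrees with a register it reads. Take the first such register to be erased, with erase base $a''\ge a'$. Property 1 gives $|U_{t+1}-\Delta|\ge\beta^{2a''}-K\beta^{a''}>\tau$, a contradiction. The solution therefore defines a consistent assignment.

The instance has size $2^{O(q^2)}M^{O(1)}=2^{O(V^{2/3})}$. The vectors of Lemma 7 depend only on $V$ and can be built into a circuit. By Proposition 1, a polynomial algorithm for LSB$(\mu,1)$ gives circuits of size $2^{O(V^{2/3})}$ for 3-colouring. By the sparsification lemma (Impagliazzo, Paturi and Zane, 2001), 3-SAT on $k$ variables then has circuits of size $2^{o(k)}$. The *non-uniform exponential time hypothesis* rules out such circuits. Together with Theorem 1, this proves the following.

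**Theorem 3.** *Let $\mu>0$ be rational, and assume the non-uniform exponential time hypothesis. Then LSB$(\mu,1)$ is solvable in polynomial time if and only if $\mu=1$, $\mu\le1/2$ or $\mu\ge2$.* □

## 5 Concluding remarks

The hardness of constant capacity lot sizing with gains does not depend on the freedom to choose them. Once enough batches are allowed, every fixed rational gain is NP-hard except the integers and their reciprocals. With a single setup, so is every integer half-life of at least two periods. These results use demands and costs with many digits, and strong NP-hardness is not claimed.

For rational non-integer $\beta$ and no stock bounds, the range $\beta<m+1<P$ remains open. It includes a single setup with a loss of one percent per period. Theorem 3 covers the single setup cases once stock bounds are added, but its reduction is non-uniform and does not establish NP-hardness.
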